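# Server Allocation with Delayed State Observation: A Short Proof of the Sufficient Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—One server is shared among several queues and learns their backlogs one frame late. Ehsan and Liu showed that serving the queue with the largest myopic index minimizes the expected discounted holding cost whenever that index is sufficiently separated from the others. We give a short proof of their theorem, with the same constants and under their hypotheses: one slot per frame, arrivals that are i.i.d. over frames, convex non-decreasing costs whose expected increments have non-increasing growth ratios, and a finite bound on the loss from passing over a queue. We change the first allocation of an arbitrary policy, keep all later allocations, and average one deterministic inequality. The proof needs no value function, auxiliary Markov chain or limit in the horizon, and it is the same for every arrival distribution.

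**Index Terms**—Server allocation, index policy, delayed state observation, sufficient separation, sample-path argument.

## I. INTRODUCTION

A scheduler at the far end of a slow link must act on old reports. By the time a slot is used, packets that the scheduler has not seen may have joined any of the queues. Giving the slot to an expensive queue that may be empty is then a gamble, to be weighed against serving a cheaper queue that is known to hold a packet.

A natural rule gives each queue an *index*, the expected one-step saving from serving it, and serves the queue with the largest index. This rule is not always optimal. Ehsan and Liu [1] proved that, under the assumptions of Section II, its choice is optimal when the largest index exceeds the others by explicit factors. This paper simplifies the proof of that result.

We recall the closest earlier work. With linear costs and no delay, the $c\mu$ rule is optimal, and [2] proves this by an interchange argument. Separation of indices appears as a sufficient condition in [3], for queues with random connectivity. The delayed model was treated in [4] for linear costs and Bernoulli arrivals, and in [1] for convex costs and general arrivals. It is a restless bandit problem [5], and [6, Sec. 7] surveys it together with other results on myopic policies. We know of no proof of the general theorem besides that of [1], which refers to the report [7] for part of the Poisson case. Our account of [3], [4] and [7] relies on [1].

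The proof in [1] works with optimal costs. It compares each of two competing allocations with a third state in which neither queue is served. It bounds the two resulting differences through separate auxiliary policies and through two Markov chains, representing the best and the worst future service. It then estimates the distributions of these chains, treats batch and Poisson arrivals in turn, and lets the horizon tend to infinity.

Our observation is that the final bounds are expectations of two products, and that these products bound the cost of one extra packet *on every sample path, whatever the later allocations are*. Nothing therefore needs to be known about optimal, best or worst future service. The two allocations can be compared directly, and independence reduces the comparison to two geometric series.

The ingredients are not new. Letting one system copy the decisions of another is standard [2], [8] and is also used in [1]. The event that every frame brings an arrival comes from [1, Remark 2], and the growth estimate (4) from [1, Appendix C]. Our contribution is the direct route from these facts to the theorem. No result of [1] is assumed.

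Section II states the model. Section III proves the sufficient condition, using one lemma whose short proof is Appendix A. Section IV expresses the condition through indices, Section V recovers the batch and Poisson theorems, and Section VI concludes.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

### A. Problem Formulation

There are $N$ queues with unlimited buffers, and each frame has one slot. We number the frames so that the decision under study is for frame $0$. It affects the costs of the next $n\in\{1,2,\dots,\infty\}$ frames; in [1], $n=T-t$.

Let $\mathbf d\in\mathbb Z_+^N$ be the backlog known to be left from the preceding slot. For frame $u$, let $\mathbf a_u$ be the newly arrived packets, $\mathbf b_u$ the backlog before service, and $\mathbf z_u$ the backlog after service. The allocation $\mathbf x_u$ is one of the unit vectors $\mathbf e_1,\dots,\mathbf e_N$. Then

$$
\mathbf b_0=\mathbf d+\mathbf a_0,\qquad \mathbf z_u=[\mathbf b_u-\mathbf x_u]^+,\qquad \mathbf b_{u+1}=\mathbf z_u+\mathbf a_{u+1}. \tag{1}
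$$

The server chooses $\mathbf x_u$ knowing $\mathbf d$, the reports $\mathbf b_0,\dots,\mathbf b_{u-1}$, and its earlier allocations. By (1), it can recover $\mathbf a_0,\dots,\mathbf a_{u-1}$ from these. Conversely, under a given policy those arrivals determine everything it has seen. For fixed $\mathbf d$, a policy is therefore the same thing as a sequence of maps

$$
\mathbf x_u=f_u(\mathbf a_0,\dots,\mathbf a_{u-1}),\qquad u\ge0, \tag{2}
$$

with $f_0$ constant. Randomized policies are mixtures of these and need no separate treatment.

The holding cost is $c(\mathbf b)=\sum_k c_k(b_k)$. The discount factor is $\beta\in(0,1]$, with $\beta<1$ if $n=\infty$. Write $a_k$ for the arrivals to queue $k$ in a generic frame, and put

$$
\hat c_k(z)=E\,c_k(z+a_k),\qquad \hat c(\mathbf z)=\sum_k\hat c_k(z_k).
$$

By (2) and Assumption 1 below, $\mathbf z_u$ is independent of $\mathbf a_{u+1}$. The cost of a policy $\pi$ is thus

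$$
J(\pi)=\sum_{0\le u<n}\beta^uE\,c(\mathbf b_{u+1})=\sum_{0\le u<n}\beta^uE\,\hat c(\mathbf z_u). \tag{3}
$$

We say that *it is optimal to serve queue $i$* if, for every policy, there is one that serves $i$ in frame $0$ and costs no more.

### B. Assumptions

Let $h_k(b)=\hat c_k(b)-\hat c_k([b-1]^+)$. For $b\ge1$, let

$$
\rho_k(b)=\inf\{\rho\ge1:\ h_k(b+1)\le\rho\,h_k(b)\},
$$

and set $\rho_k(0)=1$. In [1] these functions are written $\Delta\hat c_k$ and $1+\hat\alpha_k$. An upper bound that involves an infinite $\rho_k(b)$ is read as $+\infty$.

**Assumption 1:** The vectors $\mathbf a_0,\mathbf a_1,\dots\in\mathbb Z_+^N$ are i.i.d.

**Assumption 2:** Each $c_k$ is non-decreasing and convex, and $\hat c_k$ is finite. Adding a constant, we take $c_k\ge0$.

**Assumption 3:** Each $\rho_k(b)$ is non-increasing in $b\ge1$.

These are the hypotheses of [1], except that we do not need independence between queues. By Assumption 2, $h_k$ is non-decreasing with $h_k(0)=0$. By Assumption 3,

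$$
h_k(b+l)\le h_k(b)\,\rho_k(b)^l,\qquad b\ge1,\ l\ge0. \tag{4}
$$

### C. Notations

Empty products equal $1$. We write

$$
g_n(s)=\sum_{0\le u<n}s^u,\qquad q_k=\mathbb P(a_k>0),\qquad \gamma_k(b)=\beta\,E\big[\rho_k(b)^{a_k}\big].
$$

## III. SUFFICIENT CONDITIONS ON OPTIMALITY

**Definition 1:** The *gain bound* and the *loss bound* of queue $k$ are

$$
S_k(b)=h_k(b)\,g_n(\beta q_k),\qquad R_k(b)=h_k(b)\,g_n(\gamma_k(b)). \tag{5}
$$

These are the functions in [1, eqs. (12), (13)], since the generating function of a sum of $u$ i.i.d. arrivals is the $u$th power of that of one.

The following lemma concerns a single queue, so we drop the subscript $k$. Its arrivals and allocations are fixed numbers.

**Lemma 1:** Let Assumptions 2 and 3 hold. Fix $b,a_1,a_2,\ldots\in\mathbb Z_+$ and $x_1,x_2,\ldots\in\{0,1\}$. Let $z_u$ and $z'_u$ both follow the recursion $z_u=[z_{u-1}+a_u-x_u]^+$, from $z_0=b$ and $z_0'=[b-1]^+$. Then for all $u\ge0$,

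$$
h(b)\prod_{v=1}^u\mathbf 1\{a_v>0\}\ \le\ \hat c(z_u)-\hat c(z'_u)\ \le\ h(b)\prod_{v=1}^u\rho(b)^{a_v}. \tag{6}
$$

Appendix A gives the proof. We can now prove the main result, which is Theorem 1 of [1] with its explicit bounds, that is, condition (14) of that paper.

**Theorem 1 (Ehsan and Liu):** Let Assumptions 1–3 hold, with $n$ finite or infinite. Suppose that for every $j\ne i$,

$$
E\,R_j(d_j+a_j)\le E\,S_i(d_i+a_i) \tag{7}
$$

and the left side is finite. Then it is optimal to serve queue $i$.

*Proof:* Let $\pi=(f_0,f_1,\dots)$ serve some $j\ne i$ in frame $0$, and let $\tilde\pi=(\mathbf e_i,f_1,f_2,\dots)$. Run both policies on the same arrivals, and write $b_k=d_k+a_{k,0}$.

After frame $0$, queues $i$ and $j$ hold $(b_i,[b_j-1]^+)$ under $\pi$ and $([b_i-1]^+,b_j)$ under $\tilde\pi$. The other queues agree, and by (2) so do all later allocations. Apply the lower bound in (6) to queue $i$ and the upper bound to queue $j$. On every sample path,

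$$
\hat c(\tilde{\mathbf z}_u)+h_i(b_i)\prod_{v=1}^u\mathbf 1\{a_{i,v}>0\}\ \le\ \hat c(\mathbf z_u)+h_j(b_j)\prod_{v=1}^u\rho_j(b_j)^{a_{j,v}}. \tag{8}
$$

Given $\mathbf b_0$, each product has i.i.d. factors, with means $q_i$ and $\gamma_j(b_j)/\beta$ respectively. Multiply by $\beta^u$, take expectations and sum over $u<n$. All terms are nonnegative, so for finite and infinite $n$ alike,

$$
J(\tilde\pi)+E\,S_i(b_i)\ \le\ J(\pi)+E\,R_j(b_j). \tag{9}
$$

Since $E\,R_j(b_j)$ is finite, (7) gives $J(\tilde\pi)\le J(\pi)$. ∎

**Remark 1:** The finiteness requirement only excludes reading (7) as $\infty\le\infty$; compare [1, footnote 3]. Ehsan and Liu also state their Theorem 1 for arbitrary bounds on differences of optimal costs. We do not need that form, but Appendix B proves it for completeness.

## IV. OPTIMALITY OF AN INDEX POLICY

**Definition 2:** The index of queue $k$ is $I_k(d_k)=E\,h_k(d_k+a_k)$.

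**Theorem 2 (sufficient separation):** Let Assumptions 1–3 hold, with $n$ finite or infinite. For each $j\ne i$, let $m_j\ge1$ be an integer such that $d_j+a_j$ is almost surely either $0$ or at least $m_j$. (The choice $m_j=\max\{d_j,1\}$ always works.) Suppose that for every $j\ne i$,

$$
g_n(\gamma_j(m_j))\,I_j(d_j)\ \le\ g_n(\beta q_i)\,I_i(d_i) \tag{10}
$$

and the left side is finite. Then queue $i$ has the largest index, and it is optimal to serve it.

*Proof:* The right sides of (7) and (10) are equal. Since $R_j(0)=0$ and $\gamma_j$ is non-increasing on $b\ge1$, the left side of (7) is at most that of (10). Hence Theorem 1 applies. Finally, $\gamma_j(m_j)\ge\beta\ge\beta q_i$, so (10) forces $I_j(d_j)\le I_i(d_i)$. ∎

## V. APPLICATIONS IN SPECIFIC SCENARIOS

Theorems 2–9 of [1] now follow by substitution. For both arrival models below, $\gamma_j(m_j)$ is finite whenever $\rho_j(m_j)$ is. The finiteness requirement is then automatic for finite $n$. For $n=\infty$ it follows from $\gamma_j(m_j)<1$, which [1] assumes, and $g_\infty(s)=1/(1-s)$ for $s<1$.

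### A. Batch and Bernoulli Arrivals

Let $a_k=K$ with probability $p_k$, and $a_k=0$ otherwise. Then

$$
q_k=p_k,\qquad \gamma_k(b)=\beta\big[1-p_k+p_k\,\rho_k(b)^K\big].
$$

Take $m_j=d_j$ if $d_j>0$, and $m_j=K$ if $d_j=0$. Then (10) is the condition of [1, Theorems 6 and 7]. The maximum in their Theorem 6 equals $g_n(\gamma_j(d_j))$ by Assumption 3.

Condition (7) reads

$$
p_jR_j(d_j+K)+(1-p_j)R_j(d_j)\le g_n(\beta p_i)\big[p_ih_i(d_i+K)+(1-p_i)h_i(d_i)\big].
$$

For $d_j>0$ this is the condition of [1, Theorems 2 and 3]. Their condition for $d_j=0$ omits the nonnegative term $(1-p_i)h_i(d_i)$, and so implies this one. Here we correct two misprints in accordance with [1, eqs. (16), (17)]: we read $\Delta\hat c_i(d_{j,t}+K)$ as $\Delta\hat c_j(d_{j,t}+K)$, and $(1-\gamma_j)^{T-t}$ as $1-\gamma_j^{T-t}$.

**Example 1:** The separation in (10) can be necessary. Take two queues with linear costs $w_1b_1$ and $w_2b_2$, where $w_1,w_2>0$. Give queue 1 Bernoulli($p$) arrivals and queue 2 none. For $n=\infty$ and $\mathbf d=(0,1)$, the condition for serving queue 1 is

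$$
\frac{w_2}{1-\beta}\le\frac{p\,w_1}{1-\beta p}.
$$

Serving queue 1 always leaves the backlog $(0,1)$. If this choice is optimal, the optimal cost therefore satisfies $J^*=\hat c(0,1)+\beta J^*$, so the policy $\tilde\pi$ that serves queue 1 forever is optimal. Let $\pi$ serve queue 2 once and queue 1 thereafter. For this pair (8), and hence (9), is an equality. Thus $J(\tilde\pi)\le J(\pi)$ forces the displayed condition.

### B. Poisson Arrivals

Let $a_k$ be Poisson with mean $\lambda_k$. Then

$$
q_k=1-e^{-\lambda_k},\qquad \gamma_k(b)=\beta e^{\lambda_k(\rho_k(b)-1)}.
$$

With $m_j=\max\{d_j,1\}$, (10) is the condition of [1, Theorems 8 and 9].

Put $\rho=\rho_j(m_j)$. Monotonicity of $h_i$ and (4) give

$$
\begin{aligned}
I_i(d_i)&\ge h_i(d_i), & I_j(d_j)&\le h_j(d_j)\,e^{\lambda_j(\rho-1)} &&\text{if } d_j>0,\\
I_i(d_i)&\ge q_i\,h_i(1), & I_j(d_j)&\le h_j(1)\,\frac{e^{\lambda_j(\rho-1)}-e^{-\lambda_j}}{\rho} &&\text{if } d_j=0.
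\end{aligned}
$$

The conditions of [1, Theorems 4 and 5] are (10) with the indices replaced by these bounds. They therefore imply (10).

## VI. DISCUSSION AND CONCLUSION

The separation theorem is the expectation of the single inequality (8). Moving a slot from queue $j$ to queue $i$ yields a saving that lasts at least as long as queue $i$ receives a packet in every frame. It causes a loss that is at most the initial loss times a fixed factor for each later arrival to queue $j$. The two geometric series in (10) account for these two effects.

The proof also shows that the length of the delay matters little. Suppose the reports are $D\ge1$ frames late, and condition on what the server knows when it allocates frame $0$. Then $\mathbf b_0$ is a known function of $\mathbf a_{1-D},\dots,\mathbf a_0$, and a policy has the form $\mathbf x_u=f_u(\mathbf a_{1-D},\dots,\mathbf a_{u-D})$. Equations (3), (8) and (9) are unchanged. Under the same assumptions, Theorem 1 thus holds with $b_{k,0}$ in place of $d_k+a_k$.

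Like [1], we do not determine the optimal allocation in general when the sufficient condition fails.

## APPENDIX A

*Proof of Lemma 1:* If $b=0$, all three terms of (6) vanish, so let $b\ge1$. The map $z\mapsto[z+a-x]^+$ is non-decreasing and does not increase distances. Hence $z_u-z'_u\in\{0,1\}$, and the middle term of (6) is either $0$ or $h(z_u)$.

Since $z_u\le b+a_1+\dots+a_u$, monotonicity of $h$ and (4) give the upper bound.

The lower bound is trivial unless $a_1,\dots,a_u\ge1$. In that case every $a_v-x_v$ with $v\le u$ is nonnegative, so neither recursion is truncated at zero. Then $z'_u+1=z_u\ge b$, and the middle term is $h(z_u)\ge h(b)$. ∎

## APPENDIX B

This appendix is not used above. It recovers the statements of [1] that are phrased in terms of optimal costs.

Let $V(\mathbf z)$ be the infimum of $\sum_{u<n}\beta^uE\,\hat c(\mathbf z_u)$, started from $\mathbf z_0=\mathbf z$, over all rules $\mathbf x_u=f_u(\mathbf a_1,\dots,\mathbf a_{u-1})$, $u\ge1$. The same rules are available from every initial state. For a fixed rule, average and sum (6) as in the proof of Theorem 1. Taking infima then gives

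$$
V([\mathbf z-\mathbf e_k]^+)+S_k(z_k)\ \le\ V(\mathbf z)\ \le\ V([\mathbf z-\mathbf e_k]^+)+R_k(z_k). \tag{11}
$$

This is property (2) of [1] for the bounds (5).

Lemma 2 of [1] records a sharper lower bound, which is not used in Theorems 2–9 there. It amounts to replacing the left side of (6) by $h(y_u)$, where $y_0=b$ and $y_v=y_{v-1}+a_v-1$ until $y$ is absorbed at $0$. This also holds on every path. If $y_u=0$ there is nothing to prove. If $y_u>0$, induction gives $z'_{v-1}+a_v-x_v\ge y_v-1\ge0$ for $1\le v\le u$. No truncation occurs, so $z'_u+1=z_u\ge y_u$.

Finally, let $S_k$ and $R_k$ be any real functions of the whole state that satisfy (11). Chaining the two inequalities, as in [1, Appendix A], gives

$$
V([\mathbf b_0-\mathbf e_i]^+)\le V([\mathbf b_0-\mathbf e_j]^+)+R_j(\mathbf b_0)-S_i(\mathbf b_0).
$$

The maps $f_1,f_2,\dots$ in (2) can be chosen separately for each value of $\mathbf a_0$. The infimum of $J$ over policies that serve $k$ first is therefore $E\,V([\mathbf b_0-\mathbf e_k]^+)$. Hence it is optimal to serve $i$ whenever $E[R_j(\mathbf b_0)-S_i(\mathbf b_0)]\le0$ for all $j\ne i$. This is the abstract form of [1, Theorem 1]. ∎
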